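# The size of set-valued duals of finite Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many subsets are needed to carry a set-valued dual of an ergodic Markov chain on $N$ states. Let $\pi_{\min}$ be the least stationary probability, and let $\Phi$ be the conductance of the multiplicative reversibilization. We construct an absorbing dual that can start from every singleton and has at most $(1/\pi_{\min})^{O(\Phi^{-2}\log N)}$ states. The mixing time may replace $1/\Phi$, and $\log d$ may replace $\log N$ when the transition probabilities are multiples of $1/d$, $d\ge2$. Thus lazy walks on regular expanders of bounded degree have duals of polynomial size.

Non-reversible examples show that for $d=8$ the exponent $\Phi^{-2}$ has the correct worst-case order, when $\pi_{\min}$ is at most a fixed power of $\Phi$. They also show that the factor $\log N$ is needed for general transition probabilities, even when $\Phi$ is bounded below. Finally, on every finite poset of width $w\ge2$ with a minimum and a maximum, some reversible stochastically monotone chain needs $2^w$ states in each nontrivial dual made of down-sets.

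## 1 Introduction

### 1.1 Dual state spaces

Markov chains whose states are sets appear in the work of Siegmund [15], Liggett [10], Diaconis and Fill [3], and Morris and Peres [14]. The paper [S] develops them for an arbitrary collection of subsets of a finite state space, and uses them to explain Fill's perfect rejection sampling algorithm. Its general existence statements take the collection of all subsets or, for a monotone chain, the collection of all down-sets. Here we investigate how far these collections can be reduced.

Throughout, $P$ is an ergodic transition matrix on a set $S$ of $N\ge2$ states, with stationary distribution $\pi$. We write $P(x,A)=\sum_{y\in A}P(x,y)$ and $\pi_{\min}=\min_x\pi(x)$. The letters $C,c$ denote positive absolute constants.

**Definition 1.1.** Let $\hat S$ be a collection of subsets of $S$ containing $\emptyset$ and $S$. A Markov transition matrix $\hat P$ on $\hat S$ is a *set-valued dual* of $P$ if

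$$P(\cdot,A)=\sum_{B\in\hat S}\hat P(A,B)\,1_B\qquad\text{for all }A\in\hat S. \tag{1.1}$$

We then call $\hat S$ a *dual state space*. It is *nontrivial* if $\hat S\ne\{\emptyset,S\}$. The dual is *absorbing* if it can reach $\emptyset$ or $S$ from every state.

We call $B$ a *successor* of $A$ if $\hat P(A,B)>0$. Iterating (1.1), we see that the dual chain $\hat X$ satisfies

$$\mathbb P_A(x\in\hat X_n)=P^n(x,A). \tag{1.2}$$

By Corollary 4.3 of [S], the Doob transform of an absorbing dual of the time reversal $\tilde P$ is a strong stationary dual for $P$.

We measure size in two ways:

- $D(P)$ is the least number of states of an absorbing dual whose state space contains all singletons.
- $D_0(P)$ is the least size of a nontrivial dual state space.

Clearly $D_0(P)\le D(P)$. Our upper bound concerns $D(P)$, and the lower bounds that match it concern $D_0(P)$.

Two constructions are given in [S]. The first replaces $A$ by $\xi^{-1}(A)$, where $\xi$ is a transition rule, that is, a random map with $\xi(x)\sim P(x,\cdot)$. The second is the *greedy* construction of [3], which replaces $A$ by $\{x:P(x,A)>U\}$ with $U$ uniform on $[0,1)$. Up to time reversal, it is the evolving set process of [14].

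Relation (1.1) says that $P$ preserves the convex hull of the indicators of $\hat S$. Jansen and Kurt [7] develop this convex viewpoint for general dualities. We do not know of earlier general bounds on the least size of $\hat S$ in terms of conductance or mixing time.

### 1.2 Small duals and matching lower bounds

Let $t_{\rm mix}$ be the least $t\ge1$ such that $|P^t(x,A)-\pi(A)|\le1/4$ for all $x$ and $A$. Put

$$W(A)=\sum_x\pi(x)P(x,A)P(x,A^c),\qquad \Phi=\min_{\emptyset\ne A\ne S}\frac{W(A)}{\min\{\pi(A),\pi(A^c)\}}.$$

Thus $\Phi$ is the conductance of the multiplicative reversibilization $\tilde PP$ of Fill [5]. If $P$ is lazy, meaning that $P(x,x)\ge1/2$ for all $x$, then $\Phi$ is at least half the usual conductance of $P$. Set

$$\tau=\min\{t_{\rm mix},\lceil1/\Phi\rceil\},\qquad\text{with }1/0=\infty.$$

**Theorem 1.2.** *Let $d=N$, or let $d\ge2$ be an integer for which $dP$ has integer entries. Then*

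$$\log D(P)\le C\,\tau^2\,\log(1/\pi_{\min})\,\log d .$$

For lazy walks on regular expanders of bounded degree, this gives $D(P)\le N^{O(1)}$. For a chain on $\{0,1\}^n$ whose $t_{\rm mix}$ and $\log(1/\pi_{\min})$ are polynomial in $n$, it gives $\exp(n^{O(1)})$ sets out of $2^{2^n}$. We prove the theorem in Section 2. There we also exhibit chains with polynomial $D(P)$ for which the greedy construction and the independent transition rule both reach exponentially many sets.

The next theorem shows that the factor $\Phi^{-2}\log(1/\pi_{\min})$ cannot be improved.

**Theorem 1.3.** *Let $L\ge1$ be an integer, and let $m\ge C\log(2L)$ be a multiple of $4$. There is an ergodic chain such that $8P$ has integer entries and*

$$\Phi\ge\frac1{64L},\qquad\pi_{\min}\ge e^{-Cm},\qquad D_0(P)\ge2^{L^2m/4-1}.$$

**Corollary 1.4.** *There is an absolute constant $C'$ with the following property. Let $0<\varphi\le1/64$ and $0<\varepsilon\le\varphi^{C'}$. Among ergodic chains with $8P$ integral, $\Phi\ge\varphi$ and $\pi_{\min}\ge\varepsilon$, the largest values of $\log D(P)$ and of $\log D_0(P)$ are both*

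$$\Theta\big(\varphi^{-2}\log(1/\varepsilon)\big).$$

*Proof.* Apply Theorem 1.2 with $d=8$. Apply Theorem 1.3 with $L=\lfloor1/(64\varphi)\rfloor$ and $m=4\lfloor\log(1/\varepsilon)/(4C)\rfloor$. □

For general transition probabilities the remaining factor $\log N$ is also needed.

**Theorem 1.5.** *For all integers $R\ge3$ and $m\ge1$ there is an ergodic chain on $N=Rm$ states with*

$$\Phi\ge1/20,\qquad\pi_{\min}\ge2^{-m-2}/R,\qquad D_0(P)\ge(R-1)^m.$$

Taking $m=\lceil\log_2R\rceil$ gives $\pi_{\min}\ge1/(8N^2)$ and $D_0(P)\ge N^{c\log N}$, while Theorem 1.2 gives $D(P)\le N^{C\log N}$. We prove Theorems 1.3 and 1.5 in Section 3.

The chains in these two theorems are not reversible. We do not determine the optimal bound for reversible chains, or the optimal power of $t_{\rm mix}$. The lower bounds concern duals in the sense of Definition 1.1, and not arbitrary intertwinings. Theorem 1.2 bounds the number of states, and makes no claim about the cost of computing the dual.

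### 1.3 Monotone cases

Suppose that $S$ is partially ordered. By Corollary 5.2 of [S], the collection of all down-sets is a dual state space exactly when $P$ is stochastically monotone. Pathwise duals on such collections were studied by Gray [6] and by Sturm and Swart [16].

As [S] recalls, Liggett [10] observed that the principal down-sets suffice only under a much more special property. That property is Möbius monotonicity (Lorek and Szekli [12], Lorek [11]). In Section 4 we show that collections of intermediate size do not suffice in general either.

**Theorem 1.6.** *Let $S$ be a finite poset of width $w\ge2$, with a minimum $\hat0$ and a maximum $\hat1$. There is an ergodic, reversible, stochastically monotone chain on $S$ such that every dual state space containing a down-set other than $\emptyset$ and $S$ has at least $2^w$ members.*

By Dilworth's theorem [4], $S$ has at most $(1+N/w)^w$ down-sets. The Boolean lattice $\{0,1\}^n$ has $2^{(1+o(1))w}$ of them (Kleitman [8]). On that lattice, therefore, the dual state space of Corollary 5.2 of [S] is optimal up to a factor $1+o(1)$ in the exponent.

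## 2 Construction of small duals

We build a dual that forgets its initial set along every path, and not merely with high probability. Each state carries a label indicating the state whose initial membership it has copied. We move the labels in a way that does not depend on the initial set, and occasionally look up whether one label belongs to that set. After few moves and look-ups no unknown label remains.

Progress is measured by a weighted sum of square roots of masses. The use of square roots comes from Morris and Peres [14], who bound the expected square root of the mass of a single evolving set.

### 2.1 Two lemmas

Write $\|\cdot\|$ for the norm of $L^1(\pi)$. For $B\ne\emptyset$ put

$$\delta(A,B)=\|1_B-P(\cdot,A)\|/\pi(B).$$

**Lemma 2.1.** *Let $B_0,\dots,B_t$ be nonempty sets with $\pi(B_s)\le1/2$ for $s<t$, and put $\delta_s=\delta(B_{s-1},B_s)$. Then for every $\eta>0$,*

$$\prod_{s=1}^t(1+\eta\delta_s)\ge(1+\eta/8)^{\lfloor t/\tau\rfloor}.$$

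*Proof.* It suffices to show that $\delta_1+\dots+\delta_\tau\ge1/8$ when $t=\tau$. Suppose otherwise. Stationarity gives $|\pi(B_s)-\pi(B_{s-1})|\le\delta_s\pi(B_s)$. Hence

$$\pi(B_{s-1})\ge\pi(B_s)/2,\qquad\pi(B_s)\le e^{1/8}\pi(B_\tau)\le2\pi(B_\tau).$$

Assume first that $\tau=t_{\rm mix}$. Since $P$ is a contraction of $L^1(\pi)$, telescoping gives

$$\|1_{B_\tau}-P^\tau(\cdot,B_0)\|\le\sum_s\delta_s\pi(B_s)<\pi(B_\tau)/4.$$

But $P^\tau(\cdot,B_0)\le3/4$, so the left side is at least $\pi(B_\tau)/4$. This is a contradiction.

Assume next that $\tau=\lceil1/\Phi\rceil$. We have $|b-p|\ge p(1-p)$ for $b\in\{0,1\}$ and $p\in[0,1]$. Therefore

$$\delta_s\pi(B_s)\ge W(B_{s-1})\ge\Phi\,\pi(B_s)/2.$$

Thus $\sum_s\delta_s\ge1/2$, again a contradiction. □

Fix a set of at most $N$ labels. A *fractional labeling* is a nonnegative array $q=(q_j(x))$ with $\sum_jq_j(x)=1$ for every $x$. We identify a *labeling* $\lambda$, which is a map from $S$ to the labels, with the array $1\{\lambda(x)=j\}$.

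The balancing argument in the next proof is familiar from fair division under cardinality constraints; see Biswas and Barman [1].

**Lemma 2.2.** *Given costs $c_j(x)\ge0$, every fractional labeling $q$ is a convex combination of at most $N^2$ labelings $\lambda$, each satisfying*

$$\sum_xc_{\lambda(x)}(x)-\max_xc_{\lambda(x)}(x)\le\sum_{j,x}c_j(x)q_j(x). \tag{2.1}$$

*If $Kq$ has integer entries for a positive integer $K$, then $K$ labelings suffice.*

*Proof.* Suppose that $Kq$ is integral. We build $K$ labelings together, one state at a time. At the state $x$, list each label $j$ exactly $Kq_j(x)$ times. Distribute this list among the $K$ labelings so that a labeling with a larger running total never receives a larger cost.

Let $V_a$ be the running total of the $a$-th labeling, and let $M_a$ be the largest cost it has received. Both are initially zero. We claim that $V_a-V_b\le M_a$ always holds for all $a,b$. Indeed, the difference increases only if $a$ receives a larger cost than $b$. In that case $V_a\le V_b$ held beforehand, so the new difference is at most the cost just received by $a$. Averaging the claim over $b$ gives (2.1), and the $K$ labelings have average $q$.

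For general $q$, take rational fractional labelings converging to $q$. Along a subsequence the set of labelings used is constant. Its members satisfy (2.1), and its convex hull contains $q$. The fractional labelings have affine dimension at most $N(N-1)$, so Carathéodory's theorem reduces the number needed to at most $N^2$. □

### 2.2 Moving the labels

Consider a labeling with nonempty classes $A_j$. Each label is either *open* or *closed*. There is at least one open label, and each open label has a weight $w_j>0$. Put

$$Z=\sum_{j\text{ open}}w_j,\qquad p_j(x)=P(x,A_j).$$

Then $p$ is a fractional labeling. Fix $0<\eta\le1/2$. For another labeling, with classes $B_j$, give each open label the new weight

$$w_j'=w_j\left(\frac{\pi(B_j)+\eta\|1_{B_j}-p_j\|}{\pi(A_j)}\right)^{1/2}. \tag{2.2}$$

**Proposition 2.3.** *Let $d$ be as in Theorem 1.2, and suppose that $w_j\le\eta^2Z$ for every open $j$. Then $p$ is a convex combination of at most $2d^2$ labelings, each of which has a distinguished label $j_0$ such that*

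$$\sum_{j\text{ open},\ j\ne j_0}w_j'\le(1+300\eta^2)Z.$$

*Proof.* Put $a_j(x)=1+\eta-2\eta p_j(x)$, which lies in $[1/2,3/2]$. For a fractional labeling $q$ define

$$r_j(q)=\frac1{\pi(A_j)}\sum_x\pi(x)\big[a_j(x)q_j(x)+\eta p_j(x)\big],\qquad G(q)=\sum_{j\text{ open}}w_j\sqrt{r_j(q)}.$$

If $q$ is a labeling, then $w_j\sqrt{r_j(q)}$ is the weight (2.2). Also $r_j(q)\ge\eta$ for every $q$. Finally,

$$r_j(p)=1+2\eta\phi_j,\qquad\text{where }\phi_j=W(A_j)/\pi(A_j)\le1.$$

*Step 1: a split into two fractional labelings.* Let $g_j=w_j/\pi(A_j)$ for open $j$, and $g_j=0$ for closed $j$. Number the labels so that $g_1\ge g_2\ge\cdots$. Given signs $\sigma_j=\pm1$, define an antisymmetric matrix by $s_{jk}=\sigma_j=-s_{kj}$ for $j<k$, and set

$$q_j^\sigma(x)=p_j(x)\Big(1+\sum_ks_{jk}p_k(x)\Big).$$

By antisymmetry $q^\sigma$ is a fractional labeling. Moreover $q^\sigma\le2p$ and $p=(q^\sigma+q^{-\sigma})/2$. If $dP$ is integral, so is $d^2q^\sigma$.

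Put

$$W_{jk}=\sum_x\pi(x)p_j(x)p_k(x),\qquad V_{jk}=\sum_x\pi(x)a_j(x)p_j(x)p_k(x).$$

Then $W_{jk}=W_{kj}$ and $W_{jk}/2\le V_{jk}\le3W_{jk}/2$. We have

$$r_j(q^{\pm\sigma})=1+2\eta\phi_j\pm u_j\le4,\qquad\text{where }u_j=\frac1{\pi(A_j)}\sum_ks_{jk}V_{jk}.$$

For $0\le r\le4$ we have $\sqrt r\le1+(r-1)/2-(r-1)^2/18$. Also $(2\eta\phi_j\pm u_j)^2\ge u_j^2/2-4\eta^2$. Hence both $G(q^\sigma)$ and $G(q^{-\sigma})$ are at most

$$F(\sigma)=(1+\eta^2)Z+\eta\sum_jw_j\phi_j+\frac12\Big|\sum_jw_ju_j\Big|-\frac1{36}\sum_jw_ju_j^2.$$

Here and below, sums involving $w_j$ run over the open labels.

*Step 2: the choice of signs.* Let the signs be independent and uniform, and put

$$\psi_j=\frac1{\pi(A_j)}\sum_{k>j}W_{jk},\qquad T=\sum_jw_j\psi_j^2.$$

By the ordering of the labels and the Cauchy–Schwarz inequality,

$$\sum_jw_j\phi_j=\sum_{j<k}(g_j+g_k)W_{jk}\le2\sum_jw_j\psi_j\le2\sqrt{ZT}.$$

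The coefficient of $\sigma_j$ in $u_j$ is at least $\psi_j/2$. Hence $\mathbb E\sum_jw_ju_j^2\ge T/4$.

Lastly,

$$\sum_jw_ju_j=\sum_j\sigma_j\sum_{k>j}(g_jV_{jk}-g_kV_{kj}).$$

Both terms in the parentheses lie in $[0,\frac32g_jW_{jk}]$. Thus the coefficient of $\sigma_j$ has absolute value at most $\frac32w_j\psi_j$ for open $j$, and vanishes for closed $j$. Using $w_j\le\eta^2Z$, we obtain

$$\mathbb E\Big|\sum_jw_ju_j\Big|\le\frac32\Big(\sum_jw_j^2\psi_j^2\Big)^{1/2}\le\frac32\eta\sqrt{ZT}.$$

Combining the three estimates and maximizing over $T\ge0$ gives

$$\mathbb EF(\sigma)\le(1+\eta^2)Z+\frac{11}4\eta\sqrt{ZT}-\frac T{144}\le(1+300\eta^2)Z.$$

Fix a choice of $\sigma$ with $F(\sigma)\le(1+300\eta^2)Z$.

*Step 3: rounding.* Let $q$ be either $q^\sigma$ or $q^{-\sigma}$. Bound each square root by its tangent line at $r_j(q)$. Since $r_j$ is affine with nonnegative coefficients, we obtain numbers $\alpha_j\ge0$ and $c_j(x)\ge0$, zero for closed $j$, with two properties. First, for every labeling $\lambda$ and every open $j$,

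$$w_j'\le\alpha_j+\sum_{x:\lambda(x)=j}c_j(x).$$

Second,

$$\sum_j\alpha_j+\sum_{j,x}c_j(x)q_j(x)=G(q).$$

By Lemma 2.2, $q$ is a convex combination of at most $d^2$ labelings satisfying (2.1). For each of them, let $j_0$ be the label of a state attaining the maximum in (2.1). Omitting the terms belonging to $j_0$ leaves a total of at most $G(q)$. Taking both signs completes the proof. □

### 2.3 The dual chain

From now on $\eta=1/(8000\tau)$. We construct a tree of weighted labelings. The open labels are elements of $S$, and the closed labels are two symbols, *in* and *out*. Labels with empty classes are discarded. The root is the identity labeling, with weights $w_j=\sqrt{\pi(j)}$.

A node can be expanded in two ways.

- A *query* of an open label $j$ creates two children. In one of them $j$ is replaced by *in*, and in the other by *out*. The remaining open labels keep their classes and weights.
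- A *move* creates as children the labelings of Proposition 2.3 that have positive coefficients. They carry the weights (2.2).

**Algorithm 2.4.** A node without open labels is a leaf. At any other node, apply the first rule that is available.

1. If the node was created by a move and its distinguished label is open and present, query that label.
2. If an open label has a class of mass greater than $1/2$, query it.
3. If an open label has weight greater than $\eta^2Z$, query it.
4. Make a move.

**Lemma 2.5.** *The tree has height at most $C\tau^2\log(1/\pi_{\min})$.*

*Proof.* Consider a node at which Rule 3 or Rule 4 is applied. Suppose that the path to it contains $t$ moves and $n$ applications of Rule 3.

At the root, $Z\le\sqrt N\le\pi_{\min}^{-1/2}$. A move, followed by Rule 1 when it applies, multiplies $Z$ by at most $1+300\eta^2$. Rule 3 multiplies $Z$ by at most $1-\eta^2$, and Rule 2 decreases it. Thus

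$$Z\le\pi_{\min}^{-1/2}\exp(300\eta^2t-\eta^2n).$$

Let $j$ be an open label at the node. Let $B_0,\dots,B_t$ be its classes at the root and after the successive moves. They are nonempty, and Rule 2 ensures that $\pi(B_s)\le1/2$ for $s<t$. The mass ratios in (2.2) telescope, so Lemma 2.1 gives

$$w_j^2=\pi(B_t)\prod_{s=1}^t\big(1+\eta\,\delta(B_{s-1},B_s)\big)\ge\pi_{\min}\exp\Big(\frac\eta{10}\Big(\frac t\tau-1\Big)\Big).$$

By the choice of $\eta$, this implies $w_j\ge\pi_{\min}^{1/2}\exp(400\eta^2t-1)$. Since $w_j\le Z$, we conclude that

$$100t+n\le\eta^{-2}\big(\log(1/\pi_{\min})+1\big).$$

This bounds the number of applications of Rules 3 and 4 along any branch. Rules 1 and 2 are each applied at most once between consecutive moves, and likewise before the first move and after the last. The lemma follows, since $\pi_{\min}\le1/2$. □

*Proof of Theorem 1.2.* For $A\subseteq S$ and a node with labeling $\lambda$, put

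$$\lambda[A]=\{x:\lambda(x)=\textit{in}\ \text{ or }\ \lambda(x)\in A\}.$$

Call a node *consistent* with $A$ if every query on the path to it replaced its label $j$ by *in* when $j\in A$, and by *out* otherwise. The following facts are immediate from the construction.

- At the root, $\lambda[A]=A$.
- A query answered consistently with $A$ leaves $\lambda[A]$ unchanged.
- At a move, $P(\cdot,\lambda[A])$ is a convex combination, with positive coefficients, of the indicators of the sets $\lambda'[A]$ at the children. To see this, sum the decomposition of $p_j$ over $j\in A\cup\{\textit{in}\}$.
- At a leaf, $\lambda[A]$ does not depend on $A$.

To make the dual absorbing, we insert some greedy steps. Let $n_0=\tau(\lfloor9\log(1/\pi_{\min})\rfloor+1)$. We claim that every set can reach $\emptyset$ or $S$ within $n_0$ greedy steps.

Suppose that $\pi(B_0)\le1/2$, and choose the greedy successors $B_s=\{x:P(x,B_{s-1})=1\}$. While these are nonempty,

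$$\pi(B_{s-1})=\big(1+\delta(B_{s-1},B_s)\big)\pi(B_s).$$

If $B_{n_0}$ were nonempty, Lemma 2.1 with parameter $1$ would give $\pi(B_{n_0})\le(9/8)^{-n_0/\tau}<\pi_{\min}$, which is impossible. If $\pi(B_0)>1/2$, choose instead the greedy successors $\{x:P(x,B_{s-1})>0\}$ and apply the same argument to their complements. This proves the claim.

Let $\mathcal C$ consist of $\emptyset$, $S$, the singletons, and the sets at the leaves. Let $\mathcal G$ consist of the sets reachable from $\mathcal C$ in at most $n_0$ greedy steps. Define

$$\hat S=\{\lambda[A]:A\in\mathcal G,\ \lambda\text{ is the labeling at a node consistent with }A\}\supseteq\mathcal G.$$

For $B\in\hat S$, collect the following representations of $P(\cdot,B)$ as a convex combination of indicators of members of $\hat S$:

- the one supplied by a move, for each $A\in\mathcal G$ and each consistent node at which a move is made and $\lambda[A]=B$;
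- the greedy one, if $B$ is reachable from $\mathcal C$ in fewer than $n_0$ greedy steps.

At least one representation is available. Indeed, starting from a node that represents $B$ and answering queries consistently, we reach either a move or a leaf. In the second case $B\in\mathcal C$. Let $\hat P(B,\cdot)$ be the average of the available representations. Then (1.1) holds.

From any state this dual can follow the tree to a member of $\mathcal C$, and then follow greedy steps to $\emptyset$ or $S$. Hence it is absorbing.

It remains to count. Let $M$ be the number of nodes. Each node has at most $2d^2$ children, so Lemma 2.5 gives $\log M\le C\tau^2\log(1/\pi_{\min})\log d$. Each set has at most $d+1$ greedy successors. Therefore

$$|\hat S|\le M|\mathcal G|\le M(M+N+2)(d+2)^{n_0}.$$

Since $N\le1/\pi_{\min}$, this proves the theorem. □

*Example 2.6.* Let $N$ be even, and let $E$ be the lazy walk on a $3$-regular expander with vertex set $\mathbb Z_N$. Let $f(x)=x+1$, and let $\theta_s$ be the cyclic permutation $s\mapsto s+1\mapsto s+2\mapsto s$. Define

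$$P(x,A)=\tfrac47\,1_A(f(x))+\tfrac27\,1_A(f(\theta_0(x)))+\tfrac17E(x,A).$$

Here $\pi$ is uniform and $42P$ is integral. By concavity of $p(1-p)$, the conductance $\Phi$ is at least one seventh of that of $E$, so it is bounded below. Theorem 1.2 gives $D(P)\le N^{O(1)}$.

In the greedy construction, thresholds in $[3/7,4/7)$ send $A$ to $B=f^{-1}(A)$. Thresholds in $[1/7,2/7)$ send $A$ to $B\cup\theta_0^{-1}(B)$. The sets reachable from a singleton are therefore closed under rotations, and under all the maps $B\mapsto B\cup\theta_s^{-1}(B)$.

If $s\in B$ and $s+1,s+2\notin B$, one application of this map adds $s+2$, and a second adds $s+1$. Start from $\{0\}$, and apply it once or twice for each $s=0,2,\dots,N-4$. This produces $2^{N/2-1}$ different sets.

The transition rule with independent values $\xi(x)$ reaches all these sets too. Indeed, it charges every set lying between $\{x:P(x,A)=1\}$ and $\{x:P(x,A)>0\}$. □

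## 3 Lower bounds for ergodic chains

Both examples in this section force every dual to make random choices, and then to keep a record of them.

### 3.1 Delay lines

Let $L$ and $m$ be as in Theorem 1.3, and put $\ell=Lm$ and $K=L^2m/4$. On $\{0,\dots,\ell\}$ let $\rho(i)=2^{-\lfloor i/L\rfloor}$. Define a birth-and-death chain by

$$J(i,i-1)=\frac14\quad(i\ge1),\qquad J(i,i+1)=\frac{\rho(i+1)}{4\rho(i)}\quad(i<\ell),$$

with the remaining probability on the diagonal. Then $J$ is lazy and reversible with respect to $\rho$, and $8J$ is integral. Moreover,

$$\sum_{i'\ge i}\rho(i')\le2L\rho(i). \tag{3.1}$$

For a chain reversible with respect to $\rho$, the Carne–Varopoulos bound [2, 17] states that

$$J^t(i,j)\le2\sqrt{\rho(j)/\rho(i)}\,\exp\big(-\operatorname{dist}(i,j)^2/(2t)\big),$$

where the distance is taken in the transition graph; see also [13, Chapter 13]. For $1\le t\le K$ it gives $J^t(\ell,0)\le2\cdot2^{m/2}e^{-2m}\le2e^{-m}$. Thus, starting from $\ell$, the chain $J$ visits $0$ within $K$ steps with probability at most

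$$\epsilon:=2Ke^{-m}.$$

If the constant in Theorem 1.3 is large enough, then $3K\epsilon\le1/2$.

Our chain has a special state $h$, called the *hub*. A *delay line* of length $n\le K$ with exit $y$ consists of new states $(k,i)$, where $1\le k\le n$ and $1\le i\le\ell$. From $(k,i)$ we draw $i'$ from $J(i,\cdot)$ and move

- to $h$, if $i'=0$;
- to $(k-1,i')$, if $i'\ge1$ and $k\ge2$;
- to $y$, if $i'\ge1$ and $k=1$.

The states with a common value of $k$ form a *layer*. The layer $k=n$ is the *top* layer, and the state $(n,\ell)$ is the *entrance*. From the entrance, the chain is at $y$ after exactly $n$ steps with probability at least $1-\epsilon$.

Introduce states $x_0,x_1,c_1,\dots,c_K$. For each $t=1,\dots,K$ introduce three disjoint delay lines:

- one with entrance $u_t$, length $K+1-t$ and exit $c_t$;
- for each $a\in\{0,1\}$, one with entrance $v_t^a$, length $t$ and exit $x_a$.

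Set

$$P(c_t,v_t^0)=P(c_t,v_t^1)=\tfrac12,\qquad P(x_1,x_0)=P(x_0,h)=1.$$

Let $S'$ be the set of states introduced so far, excluding $h$. Let $Q$ be the restriction of $P$ to $S'$, which is nilpotent. The transitions out of the hub remain to be chosen, and we choose them to control the conductance.

### 3.2 The hub and the conductance

Put $H=4L2^m$, and define a measure $\mu$ on $S'$ as follows:

- $\mu(k,i)=\rho(i)$ on the lines with exits $c_t$;
- $\mu(k,i)=H\rho(i)$ on the other lines;
- $\mu(c_t)=4L$, $\mu(x_1)=4LKH$, and $\mu(x_0)=12LKH$.

Let $\nu=\mu-\mu Q$. Call a state of $S'$ *free* if it belongs to a top layer or is one of $x_0,x_1,c_1,\dots,c_K$.

By (3.1), the values of $\mu Q$ at $c_t$, $x_1$ and $x_0$ are at most $2L$, $2LKH$ and $6LKH$, respectively. At $v_t^a$ we have $\mu Q=2L$ and $\mu=4L$. At the other states of top layers $\mu Q=0$. Hence $\nu\ge\mu/2$ at every free state.

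In the remaining layers, the stationarity of $\rho$ gives $\nu(k,1)=\mu(k,1)/4$ and $\nu(k,i)=0$ for $i\ge2$. In particular $\nu\ge0$, and $\mu=\nu(I-Q)^{-1}$.

Let $\bar\nu=\max\nu$ and $n_*=\lceil\log_2|S'|\rceil$. Take a tree rooted at $h$, in which each vertex has at most two children, whose leaves are the states $y$ with $\nu(y)>0$. Place the leaf $y$ at depth

$$n_y=n_*+\lceil\log_4(\bar\nu/\nu(y))\rceil.$$

Such a tree is obtained by choosing distinct vertices at depth $n_*$ of the binary tree and extending them by paths. Its internal vertices other than $h$ are new states. From each internal vertex, including $h$, the chain moves to each child with probability $1/4$. With the remaining probability, which is at least $1/2$, it moves to $h$.

This completes the definition of $P$, and $8P$ is integral. Every state leads to $h$. Every state is accessible from $h$, because $\nu(I-Q)^{-1}=\mu>0$. Also $P(h,h)>0$. Thus $P$ is ergodic.

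**Lemma 3.1.** *This chain satisfies $\pi_{\min}\ge e^{-Cm}$ and $\Phi\ge1/(64L)$.*

*Proof.* An internal vertex at depth $n$ has mass $4^{-n}\pi(h)$. The stationary flow from the tree into a leaf $y$ is therefore $\nu'(y)=4^{-n_y}\pi(h)$. Put $\nu'=0$ elsewhere on $S'$.

With $\kappa=4^{-n_*}\pi(h)/\bar\nu$ we have $\kappa\nu/4\le\nu'\le\kappa\nu$. Since $\pi=\nu'(I-Q)^{-1}$ on $S'$, it follows that

$$\kappa\mu/4\le\pi\le\kappa\mu\quad\text{on }S'. \tag{3.2}$$

We have $|S'|=e^{O(m)}$, and the logarithms of all positive values of $\mu$ and $\nu$ are $O(m)$ in absolute value. Hence $n_y=O(m)$. Both the number of states and the ratio of any two stationary probabilities are thus at most $e^{O(m)}$. This gives the first assertion.

For the second, put $W(y,z)=\sum_x\pi(x)P(x,y)P(x,z)$, so that $W(B)=\sum_{y\in B,\,z\notin B}W(y,z)$. Since $W(B)=W(B^c)$, it suffices to prove that $W(B)\ge\pi(B)/(64L)$ whenever $h\notin B$. We distinguish three kinds of states in $B$.

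If $y\in B$ is an internal vertex of the tree, its parent contributes at least $\pi(y)/2$ to $W(y,h)$.

If $y\in B$ is free, its parent in the tree gives

$$W(y,h)\ge\nu'(y)/2\ge\kappa\mu(y)/16\ge\pi(y)/16.$$

Finally, suppose that $B$ meets a layer $k$ other than a top layer. Let $i$ be least such that $y=(k,i)\in B$. Let $z=(k,i-1)$ if $i>1$, and $z=h$ if $i=1$. Then $z\notin B$. The state $(k+1,i)$ gives

$$W(y,z)\ge\pi(k+1,i)/8\ge\kappa\mu(y)/32.$$

By (3.1) and (3.2), the part of $B$ in this layer has mass at most $2L\kappa\mu(y)$.

The pairs used in these three cases are distinct, so summing proves the assertion. □

*Proof of Theorem 1.3.* Let $\hat X$ be any dual on a nontrivial state space $\hat S$. We first show that some member of $\hat S$ contains exactly one of $x_0$ and $x_1$.

Suppose not. By (1.2), for all $A\in\hat S$ and $s\ge0$,

$$P^{s+1}(x_0,A)=P^{s+1}(x_1,A)=P^s(x_0,A).$$

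Letting $s\to\infty$ gives $\pi(A)=1_A(x_0)\in\{0,1\}$. This contradicts nontriviality.

Start $\hat X$ from a set that separates $x_0$ and $x_1$. We use the following consequence of (1.2) and the Markov property: if $P^n(x,y)\ge1-\epsilon$, then

$$\mathbb P\big(1_{\hat X_{s+n}}(x)\ne1_{\hat X_s}(y)\big)\le\epsilon\qquad\text{for all }s\ge0. \tag{3.3}$$

Let $E_t$ be the event that $\hat X_t$ contains exactly one of $v_t^0$ and $v_t^1$. By (3.3), $\mathbb P(E_t^c)\le2\epsilon$.

On $E_t$ we have $P(c_t,\hat X_t)=1/2$. Thus on $E_t$ the bit $b_t=1_{\hat X_{t+1}}(c_t)$ is conditionally fair given $\hat X_0,\dots,\hat X_t$. Conditioning successively, we obtain for each $\beta\in\{0,1\}^K$

$$\mathbb P\big(E_t\text{ holds and }b_t=\beta_t\text{ for all }t\le K\big)\le2^{-K}. \tag{3.4}$$

Let $F_t$ be the event that $1_{\hat X_{K+2}}(u_t)=b_t$. By (3.3) again, $\mathbb P(F_t^c)\le\epsilon$. Hence the event $E=\bigcap_t(E_t\cap F_t)$ has probability at least $1-3K\epsilon\ge1/2$.

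On $E$, the set $\hat X_{K+2}$ determines all the bits $b_t$. So (3.4) gives $\mathbb P(E\cap\{\hat X_{K+2}=B\})\le2^{-K}$ for every $B\in\hat S$. Summing over $B$ yields $|\hat S|\ge2^{K-1}$. Together with Lemma 3.1, this proves the theorem. □

### 3.3 General transition probabilities

The next example consists of parallel countdowns, each resembling the reversed winning streak chain of [9].

*Proof of Theorem 1.5.* Let $S=\{1,\dots,R\}\times\{0,\dots,m-1\}$, and call the second coordinate the *level*. For $k\ge1$, the state $(r,k)$ moves to $(r,k-1)$. The state $(r,0)$ moves according to a strictly positive distribution $\mu_r$. Such a chain is ergodic.

First let every $\mu_r$ equal the distribution $\mu$ with $\mu(r,k)$ proportional to $2^{-k}$. If $\pi_0$ is the stationary mass of level $0$, then

$$\pi(r,k)=\pi_0\sum_{k'\ge k}\mu(r,k').$$

Thus $\pi_0\mu\le\pi\le2\pi_0\mu$. It follows that $\pi_0\ge1/2$ and $\mu/2\le\pi\le2\mu$. In particular $\pi_{\min}\ge2^{-m-1}/R$. For $\pi(A)\le1/2$ we get

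$$W(A)=\pi_0\,\mu(A)\mu(A^c)\ge\pi(A)/16.$$

Now fix a state $y_0$. Perturb the distributions $\mu_r$ so that $1$ and the $R(N-1)$ numbers $\mu_r(y)$, $y\ne y_0$, are linearly independent over $\mathbb Q$. By continuity, a sufficiently small perturbation satisfies the stated bounds on $\Phi$ and $\pi_{\min}$. For every $A\ne\emptyset,S$, the numbers $1,\mu_1(A),\dots,\mu_R(A)$ are then linearly independent over $\mathbb Q$.

Consider any dual, and any state $A\ne\emptyset,S$ of it. Call the restriction of $1_B$ to level $0$ the *trace* of $B$. By (1.1), the vector $(\mu_r(A))_{r\le R}$ is a convex combination of the traces of the successors of $A$.

Any $R$ points of $\{0,1\}^R$ lie in a rational affine hyperplane, and this vector lies in none. Hence there are at least $R+1$ distinct traces. At least $R-1$ of them are nonconstant, and the corresponding successors are again different from $\emptyset$ and $S$.

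For $k\ge1$, level $k$ of every successor of $A$ is a copy of level $k-1$ of $A$. Thus the set reached after $m$ steps records all $m$ traces chosen along the way. At each step we can choose among $R-1$ nonconstant traces, so we reach at least $(R-1)^m$ different sets. □

## 4 Stochastically monotone case

Recall that $P$ is stochastically monotone if $P(\cdot,A)$ is a decreasing function for every down-set $A$.

*Proof of Theorem 1.6.* Let $\{z_1,\dots,z_w\}$ be an antichain of maximum size. Since $w\ge2$, it contains neither $\hat0$ nor $\hat1$. Every other element is either strictly below some $z_k$ or strictly above some $z_k$, and not both.

Put $\theta=3^{-w}$ and $\gamma=\theta/(4N)$. For $x\ne\hat0,\hat1$ define

$$(a(x),b(x))=\begin{cases}(\theta,1/3)&\text{if }x\text{ is below the antichain},\\(3^{-k},3^{-k})&\text{if }x=z_k,\\(1/3,\theta)&\text{if }x\text{ is above the antichain}.\end{cases}$$

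Then $a$ is increasing and $b$ is decreasing. For these $x$ set

$$P(x,\hat1)=a(x),\quad P(x,\hat0)=b(x),\quad P(\hat1,x)=\gamma a(x),\quad P(\hat0,x)=\gamma b(x),$$

and put the remaining probability on the diagonal.

The chain is ergodic. It is reversible with respect to the measure giving weight $1$ to each of $\hat0$ and $\hat1$, and weight $\gamma$ to every other state. It leaves each of $\hat0$ and $\hat1$ with probability at most $\theta/4$.

We check monotonicity. Let $A\ne\emptyset,S$ be a down-set, so that $\hat0\in A$ and $\hat1\notin A$. For $x\ne\hat0,\hat1$, the value $P(x,A)$ equals $1-a(x)\ge2/3$ if $x\in A$, and $b(x)\le1/3$ otherwise. These values are decreasing in $x$ and lie in $[\theta,1-\theta]$. Also $P(\hat0,A)\ge1-\theta/4$ and $P(\hat1,A)\le\theta/4$. Thus $P$ is stochastically monotone.

Now consider any dual, and any state $A$ of it with $\hat0\in A$ and $\hat1\notin A$. We do not require $A$ to be a down-set. By (1.1), in one step the membership of $z_k$ changes with probability exactly $3^{-k}$. The probability that the membership of at least one of $z_{k+1},\dots,z_w,\hat0,\hat1$ changes is at most

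$$\frac{3^{-k}-\theta}2+\frac\theta2<3^{-k}.$$

Hence $A$ has a successor that changes the membership of $z_k$ and preserves that of $z_{k+1},\dots,z_w,\hat0,\hat1$.

Start from a down-set other than $\emptyset$ and $S$, and prescribe any subset of the antichain. For $k=w,w-1,\dots,1$ in turn, pass to such a successor if the membership of $z_k$ needs to be changed. The final set meets the antichain in exactly the prescribed subset. The dual state space therefore has at least $2^w$ members. □
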